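# On the connection between estimating and sampling unnormalised models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking and conditional noise-contrastive estimation (NCE) were designed to avoid Markov chain Monte Carlo, yet both are instances of contrastive divergence (CD). We ask whether a Markov chain is hidden in every estimator of an unnormalised model. For conditional models with black-box features, we determine the exact minimax efficiency under general constraints on where the model may be evaluated. It is attained by CD with signed weights. Our main result removes the signs: if efficiency $\eta$ is attainable with $N$ evaluations per observation, then a reversible kernel that moves only between jointly evaluated points has spectral gap at least $c\eta/\log^2(2N/\eta)$. The constant is absolute, and a logarithmic loss is necessary. For local estimators an explicit kernel can be used, so polynomial statistical efficiency is equivalent to polynomial relaxation time. In general the kernel cannot be simulated efficiently: we construct black-box models for which a constant number of evaluations per observation nearly attains the Cramér–Rao bound, while sampling needs exponentially many.

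## 1 Introduction

Unnormalised models are flexible, but their likelihood gradient contains an expectation under the model. Contrastive divergence (CD; Hinton, 2002) approximates this expectation with a Markov kernel started at the data. Noise-contrastive estimation (NCE; Gutmann and Hyvärinen, 2012) and score matching replace the likelihood with criteria that seem to need no sampler.

On inspection, the sampler keeps returning. Score matching and pseudolikelihood are related to Langevin and Gibbs versions of CD (Hyvärinen, 2007). Olmin et al. (2024) showed that ranking NCE (RNCE; Jozefowicz et al., 2016) and conditional NCE (CNCE; Ceylan and Gutmann, 2018) are exactly CD, for any noise distribution. See also Yair and Michaeli (2021) and Martino (2026).

These identities treat one method at a time. They leave open whether some other method could be statistically efficient where Markov chains mix slowly. We answer this question for black-box features by:

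- showing that CD with signed weights is exactly minimax among all estimators, including nonlinear and adaptive ones, under the same constraint on evaluations (Theorem 3.1);
- extracting from the evaluated sets a Markov kernel whose spectral gap is at least the minimax efficiency, up to logarithms that do not involve the size of the state space (Theorem 4.1);
- proving that this kernel has an explicit substitute for local estimators (Corollary 5.1), and that in general it has no efficient substitute (Theorem 6.1).

Previous work gives efficiency guarantees for RNCE (Ma and Collins, 2018; Singh et al., 2023) and CD (Glaser et al., 2024), and lower bounds for NCE with Gaussian noise (Lee et al., 2023). Ising models can be learned in regimes where sampling is hard (Bresler, 2015; Sly and Sun, 2012; see also Risteski and Vuong, 2026). Those learning algorithms exploit the pairwise form of the features, whereas the estimator in Theorem 6.1 is nearly efficient for every feature.

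The closest earlier result is by Koehler et al. (2023), who show that score matching is inefficient for a suitable feature whenever the model has a sparse cut. Qin and Risteski (2024) turn rapidly mixing diffusions into estimators. Our reduction goes from estimators to Markov chains and makes no assumption on the form of the estimator.

The proofs borrow several tools. Gaussian priors are a classical route to the optimality of linear, non-adaptive methods (Traub et al., 1988), and our tilted Gaussian family resembles the Brown–Resnick construction (Kabluchko et al., 2009). We use the dual of the fastest mixing problem (Boyd et al., 2004; Roch, 2005) and project it at random, as do Olesker-Taylor and Zanetti (2021), Jain et al. (2022) and Kwok et al. (2022). The main new tool is the multiscale embedding in Lemma A.2, which controls signed weights of any size.

## 2 Background

Let $\mathcal X$ be finite with at least two points, and let $p\propto\tilde p$ be a positive distribution on it. Functions and measures on $\mathcal X$ are vectors, $\delta_x$ is a unit vector, and $\lambda\cdot f=\sum_y\lambda(y)f(y)$. The letters $c,C$ denote positive absolute constants. We consider the conditional model

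$$p_\theta(x\mid\phi)=p(x)\exp(\theta\phi(x))/Z_\theta(\phi).\tag{1}$$

Here $p$ is the model at a reference parameter, and the feature $\phi$ is the derivative of the unnormalised log-density. Each observation has its own context, and hence its own feature and normalisation constant. The pairs $(\phi_i,x_0^i)$, $i=1,\dots,n$, are independent, with $\phi_i\sim G$ for an unknown law $G$ and $x_0^i\sim p_\theta(\cdot\mid\phi_i)$. The Fisher information at $\theta=0$ is $I(G)=\mathbb E_G\operatorname{Var}_p\phi$.

### 2.1 Estimators and designs

An estimator sees the data points and learns about $\phi_i$ only by evaluating it at points of its choice. It may be randomised, and each choice may depend on all earlier answers, for all observations. Until Section 6 it also knows $p$ and has unlimited computation, which only strengthens our lower bounds. Let $S_i$ consist of $x_0^i$ and the points where $\phi_i$ is evaluated.

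A *design class* $\mathcal D$ specifies, for each $x$, a nonempty compact convex set $\mathcal D_x$ of laws on subsets containing $x$. An estimator *respects* $\mathcal D$ if, for every fixed input, the law of $S_i$ lies in $\mathcal D_{x_0^i}$. Examples are a fixed noise distribution, a budget on $|S_i|$, and a restriction to a neighbourhood of the data point.

A *design* $Q\in\mathcal D$ is a choice of $Q_x\in\mathcal D_x$ for every $x$. It defines a random pair $(x_0,S)$ with $x_0\sim p$ and $S\sim Q_{x_0}$.

Let $\mathcal G_M=\{G: I(G)\ge1,\ \mathbb E_G\exp\|\phi\|_\infty\le M\}$. The local minimax risk is

$$R_n(\mathcal D,M)=\inf_{\hat\theta\text{ respecting }\mathcal D}\ \sup_{|\theta|\le n^{-1/3},\,G\in\mathcal G_M} n\,\mathbb E(\hat\theta-\theta)^2 .$$

With this normalisation the Cramér–Rao bound equals one.

### 2.2 Contrastive divergence and NCE

For a $p$-invariant kernel $K$ with stationary transition $(y,z)$, define the Dirichlet form and the spectral gap by

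$$\mathcal E_K(f)=\tfrac12\mathbb E(f(y)-f(z))^2,\qquad \gamma(K)=\min_f\mathcal E_K(f)/\operatorname{Var}_pf .$$

Such minima are always over non-constant $f$.

At $\theta=0$, the negative gradients of CD, RNCE and CNCE all have the form

$$\psi=\phi(x_0)-\lambda\cdot\phi ,\tag{2}$$

where $\lambda$ is a random probability vector on the evaluated points. Drawing a point from $\lambda$ is one step of a $p$-invariant kernel $K$ (Olmin et al., 2024), so $\mathbb E\lambda=p$. The usual sandwich variance of the resulting estimator is $b/a^2$, where

$$a=\mathbb E[\phi(x_0)\psi],\qquad b=\mathbb E\psi^2 .$$

Its efficiency is $a^2/(bI(G))$.

For CD with one sampled transition, the worst-case efficiency over features is $\gamma(K)/2$. For RNCE, and for CNCE with one negative, $\lambda$ is the conditional law of $x_0$ given the unordered sample. Then $a=b=\mathbb E_G\mathcal E_K(\phi)$, and the worst-case efficiency is $\gamma(K)$.

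## 3 Minimax estimation and signed CD

We now let the weights in (2) be negative. A *rule* for a design $Q$ is a square-integrable random vector $\lambda$, supported on $S$, with $\lambda\cdot\mathbf 1=1$ and $\mathbb E\lambda=p$. Define

$$\mathcal E_\lambda(f)=p\cdot f^2-\mathbb E(\lambda\cdot f)^2,\qquad \eta(\lambda)=\min_f\frac{\mathcal E_\lambda(f)}{\operatorname{Var}_pf}.$$

Let $\eta(\mathcal D)$ be the supremum of $\eta(\lambda)$ over the designs in $\mathcal D$ and their rules. It lies in $[0,1]$, since $\delta_{x_0}$ is always a rule.

> **Algorithm 1: One-step signed CD**
>
> 1. For each $i$, draw $(S_i,\lambda_i)$ given $x_0^i$ and set $\psi_i=\phi_i(x_0^i)-\lambda_i\cdot\phi_i$.
> 2. Set $\hat a=\max\{\eta(\lambda)/2,\ n^{-1}\sum_i\phi_i(x_0^i)\psi_i\}$.
> 3. Return $\hat\theta=(n\hat a)^{-1}\sum_i\psi_i$.

**Theorem 3.1 (Optimal estimation = signed CD).** *For every design class, the supremum $\eta(\mathcal D)$ is attained, and*

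$$\lim_{M\to\infty}\liminf_{n\to\infty}R_n(\mathcal D,M)=\lim_{M\to\infty}\limsup_{n\to\infty}R_n(\mathcal D,M)=\frac1{\eta(\mathcal D)},$$

*where $1/0=\infty$. If $\eta(\mathcal D)>0$, Algorithm 1 with an optimal rule attains this risk.*

The proof is in Appendices A.1 and A.2.

We therefore call $\eta(\mathcal D)$ the *minimax efficiency*. Nonlinear criteria, adaptive choice of negatives and repeated passes over the data cannot improve on it.

In an unconditional model all observations share one feature, and pooling them can give full asymptotic efficiency (Uehara et al., 2020). The same bound nevertheless governs the usual criteria, which are sums over observations. Suppose that each term depends on $\theta$ through the unnormalised model at the points of $S$. By the chain rule, its negative gradient at zero is $\ell\cdot\phi$ for a random vector $\ell$ that does not depend on $\phi$. Unbiasedness gives $\mathbb E\ell=0$, and invariance to the normalisation gives $\ell\cdot\mathbf1=0$.

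**Proposition 3.2 (Unconditional models).** *Let $|\mathcal X|\ge4$, and let $\ell$ be square-integrable and supported on $S$, with $\mathbb E\ell=0$ and $\ell\cdot\mathbf 1=0$. Suppose that $\psi=\ell\cdot\phi$ satisfies $a^2\ge\eta\, b\operatorname{Var}_p\phi>0$ for every fixed non-constant $\phi$. Then, for some real $t$, the vector $\lambda=\delta_{x_0}-t\ell$ is a rule with $\eta(\lambda)\ge\eta$.*

The proof is in Appendix A.3.

## 4 Connecting estimators with Markov kernels

A signed rule does not define a sampler. Taking absolute values or positive parts destroys the identity $\mathbb E\lambda=p$, and a rule may rely on cancellations at points of negligible probability. We show that these freedoms gain very little.

Say that a $p$-reversible kernel is *carried by* a design $Q$ if its stationary transition $(y,z)$ can be coupled with $S$ so that $\{y,z\}\subseteq S$ whenever $y\ne z$. Such a kernel moves between two points at most as often as the design evaluates them together. Let $\gamma(Q)$ be the largest spectral gap of a kernel carried by $Q$.

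**Theorem 4.1 (Efficient estimation implies a fast kernel).** *Let $Q$ be a design with $|S|\le N$, where $N\ge2$. If $Q$ has a rule with $\eta(\lambda)=\eta>0$, then*

$$\gamma(Q)\ \ge\ \frac{c\,\eta}{\log^2(2N/\eta)} .\tag{3}$$

*In particular, every design class with sets of size at most $N$ and minimax efficiency $\eta>0$ contains a design satisfying (3).*

The proof is in Appendix A.4.

Let $K$ attain $\gamma(Q)$, and use it as the noise distribution of CNCE with one negative. By reversibility, both weights equal $1/2$ at $\theta=0$, so the efficiency is $\gamma(Q)/2$. Thus CNCE with two evaluations per observation is within logarithmic factors of the best estimator with $N$ evaluations, and it uses only pairs that the optimal design evaluates. If $\mathcal D$ is given by a family of permitted sets that is closed under taking subsets, this CNCE estimator itself respects $\mathcal D$.

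The idea of the proof is as follows. If no fast kernel exists, duality gives a function $f$ that is nearly constant on the evaluated sets. We make $f$ one coordinate of an embedding into a Hilbert space. In this embedding, the squared distance from a point to a centre of its set splits exactly into a term for the point and a term for the set. The two constraints $\lambda\cdot\mathbf1=1$ and $\mathbb E\lambda=p$ then bound $\mathcal E_\lambda(f)$, whatever the signs of $\lambda$.

## 5 Insights from the kernel connection

### 5.1 Local estimation is as hard as local sampling

The kernel in Theorem 4.1 solves a semidefinite program involving $p$. It can often be replaced by the ordinary CNCE kernel $K_q$, which proposes from $q$ and uses Barker's acceptance probability.

**Corollary 5.1 (An explicit sampler).** *Let $\mathcal D$ have sets of size at most $N$ and minimax efficiency $\eta>0$. Suppose that, for all designs in $\mathcal D$ and all $y\neq z$,*

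$$\min\{\mathbb P(y,z\in S),\,p(y),\,p(z)\}\le L\min\{p(y)q(z\mid y),\,p(z)q(y\mid z)\}.$$

*Then $\gamma(K_q)\ge c\eta/(L\log^2(2N/\eta))$.*

The proof is in Appendix A.5.

For example, let $p$ be any positive distribution on $\{0,1\}^D$. Let $\eta_k$ be the minimax efficiency of estimators that evaluate within Hamming distance $k$ of the data point. Let $\gamma_k$ be the gap of $K_q$ when $q$ is uniform on the Hamming ball of radius $k$. Using CNCE for the first inequality and $L=(D+1)^{2k}$ for the second, we get

$$\eta_k\ge\gamma_k,\qquad \gamma_{2k}\ge\frac{c\,\eta_k}{(D+1)^{2k}\log^2(2(D+1)^k/\eta_k)} .$$

Hence some estimator of constant radius has efficiency $1/\mathrm{poly}(D)$ if and only if Barker's sampler of some constant radius has relaxation time $\mathrm{poly}(D)$. No local alternative to pseudolikelihood or ratio matching can avoid slow mixing.

### 5.2 Peskun ordering and the logarithmic loss

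Olmin et al. (2024) motivate their Metropolis–Hastings variant of CNCE by the ordering of Peskun (1973). Once the gradient is Rao–Blackwellised, that ordering can be statistically wrong by an unbounded factor.

Let $p$ be uniform on the integers modulo $2^m$, with $m\ge2$. For $k=0,\dots,m-1$, let $Q$ choose $S=\{x_0,x_0\pm2^k\}$ with probability $4^{-k}/2$, and otherwise $S=\{x_0\}$. Propose one of $x_0\pm2^k$ at random and accept it with probability $\alpha_k$. Form the CD gradient with the sign and the acceptance marginalised out.

**Proposition 5.2 (A slower kernel can estimate better).** *The Metropolis choice $\alpha_k=1$ has worst-case efficiency at most $Cm4^{-m}$, and also $\gamma(Q)\le Cm4^{-m}$. The choice $\alpha_k=(k+1)/m$ has worst-case efficiency at least $cm^24^{-m}$.*

The proof is in Appendix A.6. In particular, one logarithm in (3) is necessary already for $N=3$.

## 6 Estimation without a computable sampler

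Suppose now that $\tilde p$ is also a black box, so that its evaluations count. The kernel of Theorem 4.1 still exists, but the next result shows that no fast kernel need be computable.

**Theorem 6.1 (Estimation can be exponentially easier than sampling).** *Let $m\ge4$ and $J\ge1$. There are a set $\mathcal X$ with $\log|\mathcal X|=O(m)$, a finite family $\mathcal W$ of positive functions on $\mathcal X$, and an algorithm that computes signed weights $\lambda_\theta$ from $x_0$ with $O(J)$ evaluations, such that:*

1. *For every positive $\tilde p$ and all $\phi$ and $\theta$, we have $\lambda_\theta\cdot\mathbf1=1$, and $\mathbb E\lambda_\theta=p_\theta(\cdot\mid\phi)$ when $x_0\sim p_\theta(\cdot\mid\phi)$.*
2. *For every $\tilde p\in\mathcal W$, the rule $\lambda_0$ does not depend on $\phi$ and has $\eta(\lambda_0)\ge1-10/J-4^{-m}$.*
3. *Let a kernel $K$ be computed by a randomised algorithm with at most $2^m$ evaluations of $\tilde p$. If $K$ is $p$-invariant for every $\tilde p\in\mathcal W$, then $\gamma(K)\le C2^{-m}$ for some $\tilde p\in\mathcal W$.*
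4. *Every sampling algorithm with at most $2^m$ evaluations has total variation error at least $1/14-C2^{-m}$ for some $\tilde p\in\mathcal W$.*

The proof is in Appendix A.7.

The estimator is the Metropolis–Hastings variant of CNCE with a signed noise distribution. By item 1, its estimating equation is unbiased for every model on $\mathcal X$, so its validity needs no promise. By item 2, it nearly attains the Cramér–Rao bound on $\mathcal W$. By item 3 and Section 2.2, RNCE, single-negative CNCE and sampled CD are all exponentially inefficient on some member of $\mathcal W$, however their noise is constructed within the budget.

## 7 Conclusion

The link between NCE and CD is a case of a general fact. For black-box features, the best estimator is a signed form of CD, and its evaluations carry a Markov chain whose gap nearly matches its efficiency. For local estimators this yields a usable sampler. In general, signed weights can save exponentially many evaluations.

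Our results are local in the parameter and worst-case in the feature, so they do not restrict methods that exploit a known feature structure. The models of Theorem 6.1 are artificial, and we do not know a natural family with the same behaviour. The correct power of the logarithm in (3) lies between one and two.

## References

- S. Boyd, P. Diaconis and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
- L. Brickman. On the field of values of a matrix. *Proceedings of the AMS*, 1961.
- C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
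- P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- K. Gustafson. A min-max theorem. *Notices of the AMS*, 1968.
- M. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.
- G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- A. Hyvärinen. Connections between score matching, contrastive divergence, and pseudolikelihood for continuous-valued variables. *IEEE Transactions on Neural Networks*, 2007.
- V. Jain, H. T. Pham and T.-D. Vuong. Dimension reduction for maximum matchings and the fastest mixing Markov chain. Preprint, 2022.
- R. Jozefowicz, O. Vinyals, M. Schuster, N. Shazeer and Y. Wu. Exploring the limits of language modeling. arXiv:1602.02410, 2016.
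- Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. *Annals of Probability*, 2009.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- T. C. Kwok, L. C. Lau and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. *FOCS*, 2022.
- H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*, 2018.
- L. Martino. A unifying view of contrastive learning, importance sampling, and bridge sampling for energy-based models. arXiv:2604.08116, 2026.
- V. Maz'ya. *Sobolev Spaces*. Springer, 1985.
- S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.
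- A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. *AISTATS*, 2024.
- C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
- P. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika*, 1973.
- Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.
- A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- S. Roch. Bounding fastest mixing. *Electronic Communications in Probability*, 2005.
- S. Singh, S. Tu and V. Sindhwani. Revisiting energy based models as policies: ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803, 2023.
- A. Sly and N. Sun. The computational hardness of counting in two-spin models on d-regular graphs. *FOCS*, 2012.
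- J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- M. Uehara, T. Kanamori, T. Takenouchi and T. Matsuda. A unified statistically efficient estimation framework for unnormalized models. *AISTATS*, 2020.
- O. Yair and T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021.

## A Theoretical derivations

### A.1 Proof of Theorem 3.1: upper bound

Fix a rule with $\eta=\eta(\lambda)>0$. Replacing $\lambda$ by $\mathbb E[\lambda\mid x_0,S]$ does not decrease $\eta(\lambda)$, so we take $\lambda$ bounded. With $a$ and $b$ evaluated at $\theta=0$,

$$2a-b=\mathbb E[\phi(x_0)^2-(\lambda\cdot\phi)^2]=\mathbb E_G\mathcal E_\lambda(\phi)\ge\eta .$$

Hence $a\ge\eta/2$ and $a^2/b\ge2a-b\ge\eta$.

The following bounds are uniform over $G\in\mathcal G_M$ and $|\theta|\le n^{-1/3}$. We have

$$p_\theta(x\mid\phi)/p(x)=1+\theta(\phi(x)-p\cdot\phi)+O\big(\theta^2\|\phi\|_\infty^2\exp(2|\theta|\|\phi\|_\infty)\big).$$

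Since $\mathbb E_0[\psi\mid\phi]=0$, it follows that

$$\mathbb E_\theta\psi=\theta a+O(\theta^2),\qquad \mathbb E_\theta\psi^2=b+O(\theta),\qquad \mathbb E_\theta[\phi(x_0)\psi]=a+O(\theta).$$

Let $\Delta=n^{-1}\sum_i\psi_i-\mathbb E_\theta\psi$. The summands have bounded moments, so $\|\Delta\|_{L^4}=O(n^{-1/2})$. Likewise $\|\hat a-a\|_{L^4}=O(n^{-1/3})$, because truncation at $\eta/2\le a$ only moves $\hat a$ towards $a$. Now

$$\hat\theta-\theta=\frac\Delta a+\Delta\Big(\frac1{\hat a}-\frac1a\Big)+\frac{\theta(a-\hat a)+O(\theta^2)}{\hat a}.$$

The last two terms have $L^2$ norm $O(n^{-2/3})$. Therefore $n\mathbb E(\hat\theta-\theta)^2\le b/a^2+o(1)\le1/\eta+o(1)$. ∎

### A.2 Proof of Theorem 3.1: lower bound

**Duality.** Let $\mathcal K$ be the set of pairs $(\mathbb E\lambda,B)$ with $B\succeq\mathbb E\lambda\lambda^\top$. Here the design ranges over $\mathcal D$, and $\lambda$ over all square-integrable vectors supported on $S$. Mixing designs shows that $\mathcal K$ is convex.

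It is also closed. By Jensen's inequality we may take $\lambda$ to be a function of $o=(x_0,S)$, which takes finitely many values with probabilities $\pi_o$. Along a convergent sequence in $\mathcal K$, the vectors $\sqrt{\pi_o}\lambda_o$ are bounded. Pass to a subsequence on which these vectors and the designs converge. Values with $\pi_o\to0$ contribute nothing to the limiting mean, and dropping them decreases the second moment.

Put $V=\operatorname{diag}p-pp^\top$. Then $(p,\operatorname{diag}p-tV)\in\mathcal K$ exactly when some rule has $\eta(\lambda)\ge t$. Indeed, membership gives $\mathbb E(\lambda\cdot\mathbf1)^2\le1=\mathbb E\lambda\cdot\mathbf1$, which forces $\lambda\cdot\mathbf1=1$. Closedness now shows that $\eta(\mathcal D)$ is attained.

Fix $t>\eta(\mathcal D)$. Strict separation gives a symmetric matrix $\Sigma$, a vector $h$ and $\epsilon>0$ with

$$\operatorname{tr}(\Sigma B)-2h\cdot u\ \ge\ \operatorname{tr}(\Sigma(\operatorname{diag}p-tV))-2h\cdot p+\epsilon\qquad\text{for all }(u,B)\in\mathcal K .$$

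Since $B$ may be increased freely, $\Sigma\succeq0$. Adding $\epsilon$ times the identity makes $\Sigma$ positive definite and preserves the inequality without its last term. Rescale $(\Sigma,h)$ so that $\operatorname{tr}(\Sigma V)=1$.

Let $\mu_x=\Sigma\delta_x-h$. For $x\in S$, define

$$\mathcal I(x,S)=(\mu_x)_S^\top\Sigma_{SS}^{-1}(\mu_x)_S=\max_{\operatorname{supp}\ell\subseteq S}\big(2\ell\cdot\mu_x-\ell^\top\Sigma\ell\big).$$

With $\ell=\delta_x-\lambda$, the maximand is $\Sigma_{xx}-\lambda^\top\Sigma\lambda-2h(x)+2h\cdot\lambda$. Applying the separation inequality to the maximiser gives $\mathbb E\mathcal I(x_0,S)\le t$ for every design. Equivalently,

$$\sum_xp(x)\max_{Q_x\in\mathcal D_x}\mathbb E_{Q_x}\mathcal I(x,S)\le t.\tag{4}$$

**A least favourable family.** Let $G_\theta$ have density proportional to $Z_\theta(\phi)\,\mathcal N(\phi;-\theta h,\Sigma)$. Completing the square shows that, under $(\theta,G_\theta)$,

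$$x_0\sim\bar p_\theta(x)\propto p(x)\exp\big(\theta^2(\Sigma_{xx}/2-h(x))\big),\qquad \phi\mid x_0\sim\mathcal N(\theta\mu_{x_0},\Sigma).$$

Thus $I(G_\theta)\ge\operatorname{tr}(\Sigma V)=1$, and there is an $M$ with $G_\theta\in\mathcal G_M$ for all $|\theta|\le1$. Also $\bar p_\theta=p+O(\theta^2)$, and $\bar p_\theta$ has Fisher information $O(\theta^2)$.

**Information in the evaluations.** Take an estimator that respects $\mathcal D$. We may assume that it evaluates each $\phi_i(x_0^i)$ and never repeats an evaluation. Condition on the data points and on its internal randomness.

Suppose it has evaluated $\phi_i$ on $S$ and next asks for $\phi_i(y)$. This choice is a function of the earlier answers. Given those answers, the new one is therefore Gaussian, with a variance $s^2>0$ that is free of $\theta$ and a mean that is affine in $\theta$, say with slope $d$. The Schur complement formula gives

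$$d^2/s^2=\mathcal I(x_0^i,S\cup\{y\})-\mathcal I(x_0^i,S),$$

where $\mathcal I(x,\emptyset)=0$. The scores of the successive answers are martingale differences, and there are at most $n|\mathcal X|$ of them. So the Fisher information of everything the estimator sees is

$$nO(\theta^2)+\sum_i\mathbb E_\theta\mathcal I(x_0^i,S_i)\le n\,(t+O(\theta^2)).$$

For the inequality, condition on the whole input and use (4).

For a smooth family with Fisher information at most $F$ on $[-r,r]$, the van Trees inequality with a squared-cosine prior bounds the maximal mean squared error below by $1/(F+\pi^2/r^2)$ (Gill and Levit, 1995). Taking $r=n^{-1/3}$ gives $\liminf_nR_n(\mathcal D,M)\ge1/t$. Let $t\downarrow\eta(\mathcal D)$. ∎

### A.3 Proof of Proposition 3.2

The argument is a version of the min-max theorem of Gustafson (1968). In dimension at least three, the image of the unit sphere under a pair of real quadratic forms is convex (Brickman, 1961). Hence

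$$\Gamma=\{(a(\phi),b(\phi)):p\cdot\phi=0,\ \operatorname{Var}_p\phi=1\}$$

is convex. It is disjoint from the open convex set $\{b>a^2/\eta\}$, so it lies below a tangent of the parabola. That is, for some $a_0$ we have $\eta b\le2a_0a-a_0^2$ on $\Gamma$. Since $b>0$ on $\Gamma$, we have $a_0\ne0$. With $t=\eta/a_0$, the inequality reads $2ta-t^2b\ge\eta$. Its left side is $\mathcal E_\lambda(\phi)$ for $\lambda=\delta_{x_0}-t\ell$. ∎

### A.4 Proof of Theorem 4.1

Only sets $S$ of positive probability are considered. An *interval system* for a real function $f$ consists of compact intervals $I_y\ni f(y)$, one for each point, and $I_S$, one for each set, such that $I_y\cap I_S\ne\emptyset$ whenever $y\in S$. Its *cost* is

$$\kappa=\sum_yp(y)|I_y|^2+\mathbb E|I_S|^2,$$

where $|I|$ is the length of $I$. The lengths play the role of the pointwise gradients of Hajłasz (1996).

**Lemma A.1 (A slow function).** *If $\gamma(Q)\le\gamma$ and $0<\gamma\le1/16$, then some non-constant $f$ has an interval system with $\kappa\le C\gamma\log(N/\gamma)\operatorname{Var}_pf$.*

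*Proof.* Kernels carried by $Q$ correspond to numbers $w_S(\{y,z\})\ge0$, indexed by pairs of distinct points of $S$, that satisfy

$$\sum_{\{y,z\}}w_S(\{y,z\})\le\mathbb P(S),\qquad\sum_{S,z}w_S(\{y,z\})\le2p(y).$$

The kernel is $K(y,z)=\sum_Sw_S(\{y,z\})/(2p(y))$ for $y\ne z$, and $\mathcal E_K(f)=\frac12\sum w_S(\{y,z\})(f(y)-f(z))^2$.

The gap is also the minimum of this form over centred vector-valued functions of unit variance, and the form is linear in their Gram matrix. By the minimax theorem, there are vectors $v_y$ with $\sum p(y)v_y=0$ and $\sum p(y)\|v_y\|^2=1$ such that $\sum w_S(\{y,z\})\|v_y-v_z\|^2\le2\gamma$ for all feasible $w$. Linear programming duality then gives $r_y,s_S\ge0$ with

$$\|v_y-v_z\|^2\le r_y^2+r_z^2+s_S^2\quad(y,z\in S),\qquad 2\,p\cdot r^2+\mathbb Es_S^2\le2\gamma .$$

Set $v'_y=0$ if $\|v_y\|\le2r_y$, and $v'_y=v_y$ otherwise. Then $\|v_y'-v_y\|\le2r_y$, so the variance of $v'$ is at least $(1-2\sqrt\gamma)^2\ge1/4$. If $z_S$ minimises $r$ on $S$, then

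$$\|v'_y-v'_{z_S}\|\le6r_y+s_S\qquad(y\in S).$$

For $y\in S$ with $v_y'\neq0$, we have $\|v_y\|\le\|v_{x_0}\|+r_{x_0}+s_S+\|v_y\|/2$. Hence

$$\mathbb E\max_{y\in S}\|v_y'\|^2\le4(1+\sqrt\gamma+\sqrt{2\gamma})^2\le16 .$$

Let $\xi$ be a standard Gaussian vector, and put $f(y)=\langle\xi,v'_y\rangle$, $\Lambda^2=2\log(N/\gamma)$ and

$$t_S=\max_{y\in S}\big(|f(y)-f(z_S)|-\Lambda\|v'_y-v'_{z_S}\|\big)_+ .$$

Since $\mathbb E(|\xi_1|-\Lambda)_+^2\le\exp(-\Lambda^2/2)=\gamma/N$, bounding the maximum by a sum gives $\mathbb E_\xi\mathbb E\,t_S^2\le64\gamma$.

Let $I_y$ have centre $f(y)$ and radius $6\Lambda r_y$. Let $I_S$ have centre $f(z_S)$ and radius $\Lambda s_S+t_S$. This is an interval system with $\mathbb E_\xi\kappa\le C\Lambda^2\gamma$. Moreover $\mathbb E_\xi\operatorname{Var}_pf\ge1/4$, and $f$ is almost surely non-constant. Some $\xi$ therefore gives the claim. ∎

**Lemma A.2 (Multiscale embedding).** *Let $\lambda$ be a rule with $\eta(\lambda)\ge0$. Let $f$ have an interval system of cost $\kappa$ whose intervals lie in $[0,1]$, and put $\mu=p\{y:I_y\ne\{0\}\}+\mathbb P(I_S\ne\{0\})$. Then, for every integer $m\ge2$,*

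$$\mathcal E_\lambda(f)\le Cm(\kappa+4^{-m}\mu).$$

*Proof.* **Levels.** Call the points and the sets *objects*. Give each object $o$ a position $t_o\in I_o$, with $t_y=f(y)$ for points. Put $\rho_j=2^{j+1-m}$ for $1\le j\le m$.

The level $j(o)$ is $0$ if $I_o=\{0\}$. Otherwise it is the least $j\ge1$ with $|I_o|\le\rho_j$, where $j$ must be odd for points and even for sets. Such a level exists because $\rho_{m-1}=1$, and it satisfies

$$\rho_{j(o)}^2\le16|I_o|^2+64\cdot4^{-m}.\tag{5}$$

Let $y\in S$. Either both levels are zero, or the levels differ and $|t_y-t_S|\le2\rho_j$, where $j$ is the larger level.

**Two families of vectors.** In $L^2(\mathbb R)$ define $\beta_k(t)=(\rho_k/m)^{1/2}\exp(-|\cdot-t|/\rho_k)$. With $d=t-t'$,

$$\langle\beta_k(t),\beta_k(t')\rangle=b_k^2\,(1+|d|/\rho_k)\exp(-|d|/\rho_k),\qquad b_k^2=\rho_k^2/m .$$

This is a $C^2$ function of $d$ whose second derivative is at most $1/m$ in absolute value. Consequently,

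$$D_j(d)=d^2+\sum_{k=j+1}^m\|\beta_k(t)-\beta_k(t')\|^2$$

is even and $C^2$, with $D_j(0)=D_j'(0)=0$ and $|D_j''|\le4$.

Fix a smooth even function $\chi$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Let $T_j(d)=\frac12D_j(d)\chi(d/\rho_j)$. Then $|T_j|\le C\rho_j^2$ and $|T_j''|\le C$. Define

$$\alpha_j(t)=\frac{(m/\rho_j)^{1/2}}{2\rho_j}\,(T_j-\rho_j^2T_j'')(\cdot-t).$$

The Green's function of $1-\rho^2\partial^2$ is $\exp(-|u|/\rho)/(2\rho)$. Therefore

$$\langle\alpha_j(t),\beta_j(t')\rangle=T_j(t-t'),\qquad A_j:=\|\alpha_j(t)\|^2\le Cm\rho_j^2 .\tag{6}$$

**The embedding.** Assign to each object a vector $U_o\in\mathbb R\oplus L^2(\mathbb R)^m\oplus\mathbb R^m$ as follows.

- Its first coordinate is $t_o$.
- Its $k$th function is $\beta_k(t_o)$ if $k>j(o)$, is $\alpha_k(t_o)$ if $k=j(o)$, and is zero if $k<j(o)$.
- Its last block is $(b_k\mathbf 1\{k\le j(o)\})_k$ for a point, and the negative of this for a set.

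Let $B_j=\sum_{k\le j}b_k^2$ and $g_j=A_j+2B_j$, with $A_0=B_0=0$. We claim that

$$\|U_y-U_S\|^2=g_{j(y)}+g_{j(S)}\qquad\text{whenever }y\in S.\tag{7}$$

If both levels are zero, both sides vanish. Otherwise let the levels be $i<j$, and let $d=t_y-t_S$. The contributions to the squared distance are:

- $D_j(d)$, from the first coordinate and the functions with $k>j$;
- $A_j+b_j^2-D_j(d)$, from $k=j$, by (6) and $|d|\le2\rho_j$;
- $A_i+\sum_{i<k<j}b_k^2$, from the functions with $k<j$;
- $4B_i+(B_j-B_i)$, from the last block.

Their sum is $g_i+g_j$, which proves (7).

**Conclusion.** The form $\mathcal E_\lambda$ is nonnegative, and $f$ is one coordinate of $y\mapsto U_y$. Summing over coordinates and using $\mathbb E\lambda=p$ gives

$$\mathcal E_\lambda(f)\le\mathbb E\Big[\sum_y\lambda(y)\|U_y\|^2-\Big\|\sum_y\lambda(y)U_y\Big\|^2\Big].$$

Since $\lambda\cdot\mathbf1=1$, the bracket is unchanged when $U_S$ is subtracted from every $U_y$. Dropping its negative term and using (7), we obtain

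$$\mathcal E_\lambda(f)\le\mathbb E\sum_y\lambda(y)\big(g_{j(y)}+g_{j(S)}\big)=\sum_yp(y)g_{j(y)}+\mathbb Eg_{j(S)} .$$

Finally, $g_0=0$ and $g_j\le Cm\rho_j^2$, so (5) completes the proof. ∎

**Lemma A.3 (Unbounded functions).** *Suppose that a non-constant $f$ has an interval system with $\kappa\le\epsilon\operatorname{Var}_pf$, where $0<\epsilon\le1/2$. Then every rule has $\eta(\lambda)\le C\epsilon\log(1/\epsilon)$.*

*Proof.* We use the truncation method of Maz'ya (1985). Assume $\eta(\lambda)\ge0$. After a shift and possibly a reflection, zero is a median of $f$, and $F=p\cdot f_+^2\ge\frac12\operatorname{Var}_pf$. Thus $\kappa\le2\epsilon F\le F$.

For $k\in\mathbb Z$, let $\tau_k(t)=\min\{1,(2^{-k}t-1)_+\}$. The intervals $\tau_k(I_o)$ form a system in $[0,1]$ for $f_k=\tau_k\circ f$. Write $\kappa_k$ and $\mu_k$ for its parameters in Lemma A.2. We need three bounds.

First, $\sum_k2^k|\tau_k(I)|\le|I|$ for every interval $I$, so $\sum_k4^k\kappa_k\le\kappa$.

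Second, $\tau_k(I)\ne\{0\}$ only if $\max I>2^k$. We have $\max I_y\le f(y)+|I_y|$ and $\max I_S\le f(x_0)+|I_{x_0}|+|I_S|$. Summing the geometric series gives $\sum_k4^k\mu_k\le7(F+\kappa)\le14F$.

Third, $f_k$ vanishes on a set of probability at least $1/2$. Hence $\operatorname{Var}_pf_k\ge\frac12p\cdot f_k^2\ge\frac12p\{f\ge2^{k+1}\}$, and so $\sum_k4^k\operatorname{Var}_pf_k\ge F/32$.

Apply Lemma A.2 to each $f_k$ and sum with weights $4^k$:

$$\eta(\lambda)F/32\le Cm\,(2\epsilon F+14\cdot4^{-m}F).$$

Take $m=\lceil\log_4(1/\epsilon)\rceil+1$. ∎

*Proof of Theorem 4.1.* Since $\eta\le1$, we may assume $\gamma(Q)<1/16$. For positive $\gamma\in[\gamma(Q),1/16]$, combine Lemmas A.1 and A.3 with $\epsilon=C\gamma\log(N/\gamma)$. This gives

$$\eta\le C\gamma\log^2(N/\gamma),\tag{8}$$

which also holds trivially when $\epsilon>1/2$. As the right side tends to zero with $\gamma$, we must have $\gamma(Q)>0$. Take $\gamma=\gamma(Q)$.

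Using $\log^2u\le16\sqrt u$ in (8) gives $\eta\le C\sqrt{N\gamma}$, and hence $\log(N/\gamma)\le C\log(2N/\eta)$. Substituting this into (8) proves (3). The statement about design classes follows from Theorem 3.1. ∎

### A.5 Proof of Corollary 5.1

A kernel $K$ carried by a design satisfies $p(y)K(y,z)\le\min\{\mathbb P(y,z\in S),p(y),p(z)\}$ for $y\ne z$. With $u=p(y)q(z\mid y)$ and $u'=p(z)q(y\mid z)$, we have $p(y)K_q(y,z)=uu'/(u+u')\ge\min\{u,u'\}/2$. Thus $\mathcal E_K\le2L\mathcal E_{K_q}$, and Theorem 4.1 applies. ∎

### A.6 Proof of Proposition 5.2

Consider the rules that equal $(1-t_k)\delta_{x_0}+\frac{t_k}2(\delta_{x_0+2^k}+\delta_{x_0-2^k})$ when scale $k$ is drawn. By translation invariance, the characters $\exp(i\omega x)$ diagonalise $\mathcal E_\lambda$. The eigenvalues are

$$E(\omega)=\tfrac12\sum_{k<m}4^{-k}(2t_ku_k-t_k^2u_k^2),\qquad u_k=1-\cos(2^k\omega).$$

So $\eta(\lambda)$ is the minimum of $E$ over the multiples of $\omega_1=2\pi2^{-m}$ in $(0,\pi]$.

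**The slower kernel.** Let $t_k=\epsilon(k+1)$ with $\epsilon=1/80$. Given $\omega$, choose $j\in\{1,\dots,m\}$ with $2^{j-1}\omega\le\pi<2^j\omega$. For $k<j$ we have $2\pi^{-2}4^k\omega^2\le u_k\le4^k\omega^2/2$. The linear terms of $E$ therefore sum to at least $\epsilon j^2\omega^2/\pi^2$.

The quadratic terms with $k<j$ sum to at most $(\pi^2/6)\epsilon^2j^2\omega^2$. Since $u_k\le2$, those with $k\ge j$ sum to at most $16\epsilon^2j^24^{-j}\le(16/\pi^2)\epsilon^2j^2\omega^2$. Hence

$$E(\omega)\ge(\epsilon/\pi^2-4\epsilon^2)j^2\omega^2\ge cj^24^{-j}\ge cm^24^{-m}.$$

The gradient for $\alpha_k=(k+1)/m$ is a constant multiple of (2) for this rule. Its efficiency is therefore at least $\eta(\lambda)$, because $a^2/b\ge2a-b$.

**The Metropolis kernel.** Suppose that $\alpha_k=1$ gives worst-case efficiency $\eta>0$. By Proposition 3.2, some constant choice $t_k=t$ has $E\ge\eta$. Since $E(\pi)=2t(1-t)$, we have $0<t<1$. Then $\eta\le E(\omega_1)\le m\omega_1^2/2$.

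**The gap.** The function $\exp(i\omega_1x)$ has variance one and varies by at most $2^{k+1}\omega_1$ on a set of scale $k$. Thus $\gamma(Q)\le m\omega_1^2$. ∎

### A.7 Proof of Theorem 6.1

The construction uses the fact that directed paths have as many ends as beginnings, although the other end of a path can be hard to find (Papadimitriou, 1994). Paths are hidden by random names, as in Childs et al. (2003). Put

$$\epsilon=2^{-m},\qquad W=2^{3m},\qquad R=2^{5m},\qquad L=2^{m+3}.$$

**The state space.** The elements of $\mathcal X$ are *cells*, arranged in layers $0,\dots,L$. Layer $0$ consists of $R$ *main cells* and the *pair cells* $(j,+),(j,-)$ for $1\le j\le W/2$. Layers $1,\dots,L-1$ have $R$ cells each, and layer $L$ has $2W$ cells.

A *record* is either blank, or consists of a sign, a main cell called its *owner*, and a backward and a forward pointer to cells. Fix a map from positive numbers to records such that every interval $[u,(1+\epsilon)u]$ contains a preimage of every record. One such map reads the fractional part of $\log u/\log(1+\epsilon)$. Every positive $\tilde p$ then assigns a record to every cell. Let $H$ be the set of non-blank main cells.

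**An identity valid for every $\tilde p$.** Define vectors $\tau(x)\in\mathbb R^{\mathcal X}$ as follows.

- For a main cell $y$, let $\tau(y)=\mathbf 1_H(y)\delta_y$.
- Let $\tau(j,+)$ be the unit vector at the owner recorded in $(j,+)$, or zero if that record is blank. Let $\tau(j,-)=-\tau(j,+)$.
- For any other cell, let $\tau$ be its sign times the unit vector at its owner, or zero if the cell is blank.

Two cells in consecutive layers are *linked* if the forward pointer of the lower one and the backward pointer of the upper one name each other, and their values of $\tau$ agree. Put

$$\sigma(x)=\tau(x)\big(\mathbf1\{x\text{ is in layer }0\text{ or linked backward}\}-\mathbf1\{x\text{ is linked forward}\}\big).$$

Computing $\sigma(x)$ takes at most four evaluations. The two ends of each link cancel, so

$$\sum_{x\in\mathcal X}\sigma(x)=\sum_{x\text{ in layer }0}\tau(x)=\mathbf 1_H .$$

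**The rule and item 1.** Independently of $x_0$, draw $z$ uniformly from layer $L$, $z'$ uniformly from the other cells, and $z''$ uniformly from $\mathcal X$. Define the signed noise

$$\nu=\sigma(z)+\frac{|\mathcal X|-2W}{2W}\sigma(z')+\frac12\delta_{z''},\qquad\text{so that}\qquad \mathbb E\nu=q:=\frac{\mathbf 1_H}{2W}+\frac{\mathbf 1}{2|\mathcal X|}.$$

One evaluation determines $q(y)$. Let $\bar\nu$ be the average of $J$ independent copies of $\nu$, let $w=\tilde p\exp(\theta\phi)/q$, and set

$$\lambda_\theta=\delta_{x_0}+\sum_y\bar\nu(y)\min\{1,w(y)/w(x_0)\}(\delta_y-\delta_{x_0}).$$

This takes $O(J)$ evaluations. When $x_0\sim p_\theta$, the expected mass moved from $x$ to $y$ is proportional to $q(x)q(y)\min\{w(x),w(y)\}$. This is symmetric in $x$ and $y$, which proves item 1.

**The family $\mathcal W$.** Choose a set $H$ of $W$ main cells and split it into halves $A$ and $B$. Assign the elements of $B$ bijectively as owners of the $W/2$ pairs. From each cell of $H$ and each pair cell, run a linked line through all layers, carrying the value of $\tau$ at its start. These $2W$ lines are disjoint. Unused pointers name their own cell, and all cells off the lines are blank.

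Thus an element of $A$ owns one positive line, while an element of $B$ owns two positive lines and one negative line. Let $\tilde p(x)$ be a fixed number in $[q(x),(1+\epsilon)q(x)]$ that encodes the record of $x$ and depends only on $x$ and that record. The family $\mathcal W$ consists of all functions obtained in this way.

**Item 2.** For $\tilde p\in\mathcal W$ and $\theta=0$, the vector $q$ is a probability distribution and $1\le w\le1+\epsilon$. We have $\mathbb E[\lambda_0\cdot f\mid x_0]=Pf(x_0)$, where $P$ is the independence Metropolis kernel with proposal $q$. Since $P$ is $p$-invariant and $P(x,y)\ge p(y)/(1+\epsilon)$, we get $\operatorname{Var}_pPf\le\epsilon^2\operatorname{Var}_pf$.

Moreover, $\sigma$ vanishes outside layer $L$. Hence $\|\nu\|_1\le3/2$ and $\mathbb E|\nu(y)|\le3q(y)\le3(1+\epsilon)p(y)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{Var}(\lambda_0\cdot f\mid x_0)\le\frac{3}{2J}\,\mathbb E\sum_y|\nu(y)|\,(f(y)-f(x_0))^2\le\frac{9(1+\epsilon)}J\operatorname{Var}_pf .$$

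Adding the two variances proves item 2.

**Items 3 and 4.** Fix one member of $\mathcal W$ and rename its cells at random. Use independent uniform permutations of the main cells, of the pair indices, and of each other layer. Run an algorithm with at most $2^m$ evaluations from $x_0\sim p$, and let $x_1$ be its output. We claim that, averaged over the renaming,

$$\mathbb P(x_1\in B)-\mathbb P(x_1\in A)\ \ge\ \tfrac13\,\mathbb P(x_1\in H\setminus\{x_0\})-C\epsilon.\tag{9}$$

Since $p$ and $q$ are within $\epsilon$ in total variation, we may draw $x_0$ from $q$. It is then uniform on $H$ or uniform on $\mathcal X$, each with probability $1/2$. We may also assume that the algorithm evaluates $x_0$ first and $x_1$ last, using at most $T=2^m+2$ evaluations.

Expose the permutations only when they are needed. A cell is exposed when it is evaluated or named in an answer, and the two cells of a pair are exposed together. If $x_0$ is drawn from $H$, it is exposed at the start. Call the evaluation of an unexposed cell a *probe*. A probe meets a uniformly random unexposed cell of its kind, and newly named cells receive uniformly random unused names.

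Call a probe *bad* in either of two cases:

- it is at a main cell or in layers $1,\dots,L-1$, and it finds a non-blank record;
- it is at a pair cell or in layer $L$, and it finds an owner seen before.

Only $O(T)$ cells are ever exposed. So the probability of any bad probe is $O(TW/R+T^2/W)=O(\epsilon)$.

A probe in layer $L$ that is not bad finds one of four kinds of line: the line of an owner in $A$, or one of the three lines of an owner in $B$. Each kind has conditional probability $1/4+O(T/W)$.

Until a bad probe occurs, every exposed non-blank cell lies on a segment that starts in layer $0$ or layer $L$ and extends at most $T$ layers. As $2T<L$, segments from opposite ends never meet. Hence the answers depend on the kind of line found in layer $L$ only through its sign. They do not depend on whether an initial $x_0\in H$ lies in $A$ or in $B$.

We can therefore couple the run, except with probability $O(\epsilon)$, with an ideal run in which no probe is bad and the four kinds are independent and uniform. Condition on everything the algorithm sees in the ideal run. Then:

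- an initial $x_0\in H$ lies in $B$ with probability $1/2$;
- an owner found through a positive record in layer $L$ lies in $B$ with probability $2/3$;
- an owner found through a negative record in layer $L$, or through a pair cell, lies in $B$.

The output belongs to $H$ only if it is one of these owners. This proves (9).

We have $p(B)-p(A)=O(\epsilon)$ and $p(H)=1/2+O(\epsilon)$. If $K$ is $p$-invariant throughout $\mathcal W$, then (9) shows that some member has

$$\mathcal E_K(\mathbf 1_H)=\mathbb P(x_0\notin H,\ x_1\in H)\le C\epsilon .$$

Since $\operatorname{Var}_p\mathbf 1_H\ge c$, this proves item 3.

Finally, suppose that an algorithm ignores $x_0$ and has total variation error at most $d$ throughout $\mathcal W$. Then $\mathbb P(x_1=x_0)=O(\epsilon)$, and (9) gives $2d\ge\frac13(\frac12-d)-C\epsilon$. Hence $d\ge1/14-C\epsilon$, which proves item 4. ∎
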